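\documentclass[12pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NIEP}{\Pi_{\text{\rm NIEP}}}
\newcommand{\RNIEP}{\Pi_{\text{\rm RNIEP}}}
\newcommand{\SNIEP}{\Pi_{\text{\rm SNIEP}}}
\newcommand{\BMS}{\Pi_{\text{\rm BMS}}}
\newcommand{\SP}{\Pi_{\text{\rm SP}}}
\newcommand{\sm}{\text{\rm small}}
\newcommand{\ti}{\text{\rm tiny}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The real nonnegative inverse eigenvalue problem is NP-hard\\ to approximate with inverse polynomial error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borobia and Canogar proved that it is NP-hard to decide whether a list of $n$ real numbers is the spectrum of a nonnegative matrix. We show that the hardness survives errors. We measure distances between lists in the $\ell_1$ norm, relative to the spectral radius. For every fixed $\delta>0$ it is NP-hard to distinguish the C-realizable lists from the lists at distance at least $n^{-\delta}$ from the spectrum of every nonnegative matrix of order $n$. For C-realizable lists the exponent is optimal, since a gap of $C\log n$ can be detected in polynomial time. For symmetric nonnegative matrices it is NP-hard to distinguish the realizable lists even from those at distance $n^{1/60}$. Hence the least Perron root that makes a real list realizable is NP-hard to approximate within a factor $1+n^{-\delta}$, and within a factor $n^{1/60}$ in the symmetric case.
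\end{abstract}

\section{Introduction}

Let $\NIEP$ be the set of spectra of entrywise nonnegative square matrices, written as lists with multiplicities. Its members are called \emph{realizable}. Let $\RNIEP$ consist of the real lists of $\NIEP$, and $\SNIEP$ of the spectra of symmetric nonnegative matrices. The \emph{real} and the \emph{symmetric nonnegative inverse eigenvalue problems} ({\bf RNIEP} and {\bf SNIEP}) ask for descriptions of these two sets. For lists $\Lambda=(\lambda_1,\ldots,\lambda_n)$ and $\Lambda'=(\mu_1,\ldots,\mu_n)$ put
$$
\rho(\Lambda)=\max_i|\lambda_i| \qquad\text{and}\qquad d(\Lambda,\Lambda')=\min_{\pi\in S_n}\sum_{i=1}^n|\lambda_i-\mu_{\pi(i)}|.
$$
For a set $\Pi$ of lists, $d(\Lambda,\Pi)$ is the infimum of $d(\Lambda,\Lambda')$ over the lists $\Lambda'\in\Pi$ of length $n$. As in~\cite{BC}, $\Pi_\mathbb{Q}$ is the set of nonincreasing rational lists with nonnegative sum and $\lambda_1=\rho(\Lambda)$.

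Borobia and Canogar~\cite{BC} showed that membership in $\RNIEP$ is NP-hard. They reduce from the Partition Problem, which is hard only for very large integers, and they need a Perron root that is exactly double. This leaves open whether the difficulty is only a matter of precision. The purpose of this paper is to show that it is not. Let $\BMS\subset\SNIEP$ be the set of C-realizable lists, whose definition is recalled in Section~\ref{review}. We prove the following for inputs $\Lambda\in\Pi_\mathbb{Q}$ of length $n$.

\begin{enumerate}[(A)]
\item For every fixed $\delta>0$ it is NP-hard to distinguish $\Lambda\in\BMS$ from $d(\Lambda,\NIEP)\ge n^{-\delta}\rho(\Lambda)$, even for lists of integers of modulus at most $n^\delta$ (Theorem~\ref{thmA}).
\item For some constant $C$ one can distinguish $\Lambda\in\BMS$ from $d(\Lambda,\BMS)\ge C\rho(\Lambda)\log n$ in polynomial time (Theorem~\ref{thmB}). So no positive exponent is possible in (A) unless P $=$ NP.
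\item It is NP-hard to distinguish $\Lambda\in\SNIEP$ from $d(\Lambda,\SNIEP)\ge n^{1/60}\rho(\Lambda)$ (Theorem~\ref{thmC}).
\end{enumerate}

Result (A) applies to every set between $\BMS$ and $\NIEP$, and in particular to the RNIEP. The optimality in (B) concerns C-realizable lists only: we do not determine the largest hard gap for $\RNIEP$ itself.

The \emph{Guo index} of $(\lambda_2,\ldots,\lambda_n)$ is the least $\lambda_1\ge\max_{i\ge2}|\lambda_i|$ for which $(\lambda_1,\ldots,\lambda_n)$ is realizable. The \emph{symmetric Guo index} is defined likewise with $\SNIEP$. It follows from (A) and (C) that both indices are hard to approximate. It also follows that the exact problems remain hard when the Perron root is simple and separated from the other eigenvalues (Corollaries~\ref{corA} and~\ref{corC}).

\section{A review of earlier work}\label{review}

\begin{description}
\item[Criteria.] Following Borobia, Moro and Soto~\cite{BMS}, a list is \emph{C-realizable} if it can be built from copies of $(0)$ by the following moves:
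\begin{enumerate}[(i)]
\item take the union of two lists;
\item add $\epsilon>0$ to the Perron root;
\item add $\epsilon>0$ to the Perron root and $\pm\epsilon$ to another entry.
\end{enumerate}
Ellard and \v{S}migoc~\cite{ES} proved that $\BMS\subset\SNIEP$, and that $\BMS$ coincides with the sets given by the criteria of Soules and Soto and by their own recursive criterion. See~\cite{MM} for a combinatorial description. Move (iii) preserves realizability by a theorem of Guo~\cite{Gu}, and symmetric realizability by a recent theorem of \v{S}migoc~\cite{Sm}. These two theorems are the reason for choosing the $\ell_1$ distance.

\item[Complexity.] The theorem of~\cite{BC} gives NP-hardness of exact membership for every set between $\SP$ and $\RNIEP$, where $\SP\subset\BMS$ is given by the Sule\v{\i}manova--Perfect criterion. Our result (A) has the larger set $\BMS$ at its lower end, so it says nothing about weaker criteria. Liu~\cite{Li} has shown that the related problem of minimal positive realization of a transfer function is complete for the existential theory of the reals. That too is a result about an exact problem. We know of no earlier hardness result for the RNIEP or the SNIEP with an inverse polynomial gap.

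\item[Nearly multiple Perron roots.] We borrow from~\cite{BC} the idea that a multiple Perron root splits a matrix into blocks, each of which inherits a trace condition. We need a stable form of it. Hartfiel and Meyer~\cite{HM} showed that a stochastic matrix of fixed order with a second eigenvalue near $1$ is nearly uncoupled. Mehta and Schulman~\cite{MS} gave a quantitative statement of this kind and showed that in general it must lose a power of the order. For the lists used in (A) we prove a stability estimate that does not depend on the order (Lemma~\ref{stable}).
\end{description}

\section{The $(\Pi_1,\Pi_2,f)-$Problem}

Let $\Pi_1\subseteq\Pi_2$ be sets of lists and let $f$ be a positive function. An input of the \emph{$(\Pi_1,\Pi_2,f)-$Problem} is a nonzero list $\Lambda\in\Pi_\mathbb{Q}$ of length $n\ge2$. It is a yes-instance if $\Lambda\in\Pi_1$, and a no-instance if $d(\Lambda,\Pi_2)\ge f(n)\rho(\Lambda)$. On other inputs either answer is accepted. The problem is NP-hard if some polynomial time map sends the yes- and no-instances of an NP-complete problem to yes- and no-instances respectively. In that case the $(X,X,f)-$Problem is NP-hard whenever $\Pi_1\subseteq X\subseteq\Pi_2$.

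\begin{example}\label{four}
Let $0<\alpha\le\beta<1/2$. Then $(1,\,1-\alpha-\beta,\,-1+\beta,\,-1+\alpha)\in\BMS$, so this list, if rational, is a yes-instance of every $(\BMS,\NIEP,f)-$Problem. Indeed, it results from applying move (iii) with $\epsilon=\alpha$ to $(1-\alpha,-1+\alpha)\cup(1-\beta,-1+\beta)$.
\end{example}

We will reduce from the following two problems.

\subsubsection*{The Pairing Problem}

The input consists of positive integers $u_1,\ldots,u_{2m}$ and $w_1,\ldots,w_m$, written in unary, with $\sum u_i=\sum w_j$. The question is whether the $u_i$ can be split into $m$ pairs with sums $w_1,\ldots,w_m$.

This problem is NP-complete. Numerical Matching with Target Sums is strongly NP-complete~\cite[SP17]{GJ}, and it asks the same question when the $u_i$ come in two classes of size $m$ and each pair must meet both classes. If $W$ bounds all its numbers, this requirement is enforced by adding $2W$ to the numbers of one class and to all the $w_j$.

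\subsubsection*{The Sign Problem}

The input is a system of homogeneous linear equations with coefficients $\pm1$. Each equation contains between two and four unknowns, and each unknown occurs in between one and three equations. The question is whether there is a solution with all $\xi_i\in\{1,-1\}$.

This problem is also NP-complete. Start from one-in-three satisfiability without negations~\cite[LO4]{GJ} and write each clause as $\xi_a+\xi_b+\xi_c+\xi_0=0$, with a common unknown $\xi_0$. Then use one copy of each unknown per occurrence, and join consecutive copies by equations $\xi-\xi'=0$.

\section{NP-hardness of approximating the RNIEP}

Take an instance of the Pairing Problem and an integer $N$ that bounds $m$ and all the $u_i$ and $w_j$. Define
$$
\Lambda_0=(\underbrace{1,\ldots,1}_{m})\cup\Big(1-\frac{w_j}{N^2}\Big)_{j=1}^m\cup\Big(-1+\frac{u_i}{N^2}\Big)_{i=1}^{2m}.
$$
Let $\Lambda_p$ be the union of $\Lambda_0$ and $p$ copies of $(1,-1)$. It has sum zero and length $n=4m+2p$.

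\begin{lemma}\label{stable}
There is an absolute constant $N_0$ with the following property. If $N\ge N_0$ and $d(\Lambda_p,\NIEP)<N^{-160}$ for some $p\ge0$, then the instance of the Pairing Problem has a solution.
\end{lemma}

\begin{proof}
All implied constants are absolute; in particular they do not depend on $p$. Put $\varepsilon=N^{-160}$, write $\Lambda_p=(\lambda_i)$, and let $A\ge0$ have eigenvalues $\mu_i$ with $\sum|\mu_i-\lambda_i|<\varepsilon$. After a slight perturbation $A$ is positive, and after a diagonal similarity all its row sums equal its spectral radius $r$. Then $|r-1|<\varepsilon$ and $\tr A<\varepsilon$. Put $B=A^2$. We will show that $A$ is close to a direct sum of $m$ blocks of order four and $p$ blocks of order two.

\medskip\noindent\emph{Step 1: each index has a partner.} Since $B\ge0$,
$$
\sum_i(1-B_{ii})^2\le\tr(I-B)^2=\sum_i(1-\mu_i^2)^2=O(1/N).
$$
Also $B_{ii}\le r\max_jA_{ji}$. So each column of $A$ has an entry equal to $1-O(N^{-1/2})$. A row has at most one such entry, so these entries are the $A_{ii'}$ for a permutation $i\mapsto i'$. Both $B_{ii}$ and $B_{ii''}$ are close to $1$, so $i''=i$. Since $\tr A<\varepsilon$, we have $i'\ne i$.

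\medskip\noindent\emph{Step 2: the resolvent of $B$.} Put $s_0=N^{-103}$, $s_1=N^{-53}$, $s_2=N^{-8}$ and $\gamma=N^{-50}$. For $s_0\le s\le s_2$ define
$$
G(s)=s\big((1+s)I-B\big)^{-1},\qquad b_i(s)=G(s)_{ii},\qquad \psi_i(s)=\big((I-G(s))^2\big)_{ii}.
$$
The matrix $G(s)$ is nonnegative with row sums $1+O(\gamma)$. Hence $\psi_i(s)\ge(1-b_i(s))^2$.

The function $\varphi_i(s)=s(1-b_i(s))$ has derivative $\psi_i(s)$. Decomposing closed walks into first returns gives
$$
b_i(s)=\frac{s}{s+h(s)},\qquad h(s)=1-B_{ii}-\sum_{k\ge2}f_k(1+s)^{1-k},\qquad f_k\ge0 .
$$
Thus $\varphi_i=h-h^2/(s+h)\le1-B_{ii}$. On the half-plane $s+h>0$ this expression is jointly concave in $(s,h)$ and nondecreasing in $h$. As $h(s)$ is concave, so is $\varphi_i$. Therefore \emph{each $\psi_i$ is nonnegative and nonincreasing}.

Exactly $3m$ entries of $\Lambda_p$ differ from $\pm1$, and they satisfy $1-\lambda^2\ge N^{-2}$. So
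\begin{equation}\label{sumpsi}
\sum_i\psi_i(s)=\sum_i\Big(\frac{1-\mu_i^2}{s+1-\mu_i^2}\Big)^2=3m+O(N^3s+\varepsilon/s).
\end{equation}
By monotonicity, each $\psi_i$ varies by $O(\gamma)$ on $[s_0,s_1]$ and by $O(N^{-5})$ on $[s_1,s_2]$. From now on an omitted argument means $s=s_1$. Integrating $\psi_i$ over these two intervals, and using $s_0/s_1=\gamma$, we get
\begin{align}
1-b_i&=\psi_i+O(\gamma),\label{bpsi}\\
1-B_{ii}&\ge\varphi_i(s_2)\ge N^{-8}\big(\psi_i-O(N^{-5})\big).\label{leak}
\end{align}
Equation~\eqref{bpsi} says that $(G^2)_{ii}=b_i+O(\gamma)$, that is,
\begin{equation}\label{flat}
\sum_jG_{ij}(b_i-G_{ji})=O(\gamma)\qquad\text{for every }i.
\end{equation}
The number $H_{ji}=G_{ji}/b_i$ is the probability that the chain with substochastic matrix $B/(1+s_1)$, started at $j$, visits $i$. Hence $H_{ji}\le1$ and $H_{ik}\ge H_{ij}H_{jk}$. In particular every term of~\eqref{flat} is nonnegative.

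\medskip\noindent\emph{Step 3: closed walks of odd length.} Put $z=(1+s)^{-1/2}$ and $c_i(s)=z\,(AG(s))_{ii}\ge0$. For $s_0\le s\le s_1$,
\begin{equation}\label{sumc}
\sum_ic_i(s)=z\sum_i\frac{s\mu_i}{s+1-\mu_i^2}=m+O(\gamma).
\end{equation}
Let $f^+(z)$ and $f^-(z)$ be the even and odd parts of the generating series of first returns to $i$ for $A$. Then
$$
b_i(s)\pm c_i(s)=(1-z^2)\big((I\mp zA)^{-1}\big)_{ii}=\frac{1-z^2}{1-f^+(z)\mp f^-(z)}>0 .
$$
So $c_i(s)<b_i(s)$, and
$$
f^-(z)=\frac{s}{1+s}\cdot\frac{c_i(s)}{b_i(s)^2-c_i(s)^2}.
$$
The left side is nonincreasing in $s$. Hence, if $b_i(s_0)\ge1/2$ and $c_i(s_0)\le1/4$, then $c_i(s_1)=O(\gamma\, c_i(s_0))$. Such indices contribute $O(N\gamma)$ to~\eqref{sumc} at $s=s_1$. By~\eqref{sumpsi} and~\eqref{sumc} at $s=s_0$, there are only $O(N)$ other indices. Call $i$ \emph{marked} if $c_i\ge N^{-2}$. We conclude that
\begin{equation}\label{marked}
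\sum_{i\text{ marked}}b_i\ \ge\sum_{i\text{ marked}}c_i\ \ge\ m-O(1/N).
\end{equation}

\medskip\noindent\emph{Step 4: there are $m$ disjoint classes.} For marked $i$ let $C(i)=\{j:G_{ij}\ge N^{-40}\}$. Note that $b_i\ge N^{-2}$, so $i\in C(i)$. Let $j\in C(i)$. By~\eqref{flat}, $b_i-G_{ji}=O(N^{-10})$, so $G_{ji}\ge N^{-2}/2$. Now~\eqref{flat} for the index $j$ gives
\begin{equation}\label{bj}
b_j=G_{ij}+O(N^{-48}).
\end{equation}
Thus $H_{ij}$ and $H_{ji}$ are both $1-O(N^{-8})$, and $\sum_{j\in C(i)}b_j\le1+O(N^{-8})$.

Choose a maximal family of pairwise disjoint sets $C(i_1),\ldots,C(i_q)$. If $k$ is marked, then some $j$ lies in $C(k)\cap C(i_a)$ for some $a$. So $H_{i_ak}\ge H_{i_aj}H_{jk}\ge1/2$, and $k\in C(i_a)$. The family therefore covers the marked indices, and~\eqref{marked} gives $q\ge m$.

\medskip\noindent\emph{Step 5: each class has four heavy indices.} Let $i$ be marked and let $\pi$ be row $i$ of $G$. From $G_{lj}\ge H_{li}G_{ij}$ we get
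$$
(\pi A)_j=\sum_lA_{il}G_{lj}\ge\frac{(AG)_{ii}}{b_i}\,\pi_j\ge\frac{\pi_j}{2N^2}.
$$
Multiply by $A$ and use $GB=(1+s_1)G-s_1I\le2G$. This gives $\pi A\le4N^2\pi$, so
\begin{equation}\label{spread}
\pi_jA_{jl}\le4N^2\pi_l\qquad\text{for all }j,l.
\end{equation}
In particular $\pi_{i'}=\Omega(N^{-4})$. Then $\psi_i=\Omega(N^{-4})$ by~\eqref{bpsi}, and $1-B_{ii}=\Omega(N^{-12})$ by~\eqref{leak}. We have $B_{ii}\ge A_{ii'}A_{i'i}$, and the diagonal entries of $A$ are less than $\varepsilon$. So row $i$ or row $i'$ of $A$ has sum $\Omega(N^{-12})$ outside $\{i,i'\}$. By~\eqref{spread}, $\pi$ has mass $\Omega(N^{-18})$ outside $\{i,i'\}$.

By~\eqref{flat}, all but $O(N^{-48})$ of the mass of $\pi$ lies on indices $j$ with $G_{ji}\ge b_i/2$. With~\eqref{bpsi} this shows that
\begin{equation}\label{support}
\pi\text{ has mass }O(N^{-48})\text{ outside }\{i\}\cup\{j:\psi_j\ge N^{-2}/3\}.
\end{equation}
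By~\eqref{sumpsi} this set has $O(N^3)$ elements. So $\pi_j=\Omega(N^{-21})$ for some $j\notin\{i,i'\}$, and then $\pi_{j'}=\Omega(N^{-23})$ by~\eqref{spread}. We have found four indices $i,i',j,j'\in C(i)$ at which $\pi$ is $\Omega(N^{-23})$.

\medskip\noindent\emph{Step 6: the blocks.} Let $K_1,\ldots,K_m$ be the quadruples so obtained from $i_1,\ldots,i_m$, and let $K$ be their union. By~\eqref{bj} and~\eqref{bpsi}, $\sum_{j\in K_a}\psi_j\ge3-O(N^{-48})$. This nearly exhausts~\eqref{sumpsi}, so $\psi_l=O(N^{-47})$ for every $l\notin K$.

By~\eqref{support} and the disjointness of the classes, row $i_a$ of $G$ has mass $O(N^{-39})$ outside $K_a$. By~\eqref{spread}, each row of $A$ indexed by $K_a$ has sum $O(N^{-14})$ outside $K_a$. If $l\notin K$, then $b_l=1-O(N^{-47})$, and $GB\le2G$ gives $b_l\sum_{j\ne l}B_{lj}=O(N^{-47})$. Hence $rA_{l'l}\ge B_{ll}\ge1-O(N^{-47})$.

Let $A_0$ be the block diagonal part of $A$ for the partition into $K_1,\ldots,K_m$ and the $p$ remaining pairs $\{l,l'\}$. We have proved that $\|A-A_0\|_\infty=O(N^{-14})$ in the maximum row sum norm.

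\medskip\noindent\emph{Step 7: the spectra of the blocks.} Let $\eta=N^{-13/4}$. If $|\zeta|\le2$ and $\zeta$ is at distance at least $\eta$ from the spectrum of $A_0$, Cramer's rule in each block gives $\|(\zeta I-A_0)^{-1}\|_\infty=O(N^{13})$. So along the segment from $A_0$ to $A$ the eigenvalues stay in the union of the discs of radius $\eta$ about the eigenvalues of $A_0$. The eigenvalues of the blocks of order two are $1+O(N^{-47})$ and $-1+O(N^{-47})$. Hence each component of this union has diameter $O(m\eta)=O(N^{-9/4})$.

By continuity, the eigenvalues of $A_0$ can be matched with the entries of $\Lambda_p$ with errors $O(N^{-9/4})$. These entries are multiples of $N^{-2}$. So the blocks of order two receive $(1,-1)$. The blocks of order four have trace in $[0,\varepsilon)$, so they split $\Lambda_0$ into $m$ quadruples of sum zero. Each of these blocks has Perron root $1+O(N^{-14})$, so each quadruple contains a $1$, and hence exactly one. Having sum zero, it is of the form $(1,\,1-w_j/N^2,\,-1+u_k/N^2,\,-1+u_l/N^2)$ with $w_j=u_k+u_l$.
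\end{proof}

\begin{theorem}\label{thmA}
For every fixed $\delta>0$ the $(\BMS,\NIEP,n^{-\delta})-$Problem is NP-hard, even for integer lists with sum zero and $\lambda_1=\lambda_2\le n^\delta$. The same holds for the $(X,X,n^{-\delta})-$Problem whenever $\BMS\subseteq X\subseteq\NIEP$.
\end{theorem}

\begin{proof}
Given an instance of the Pairing Problem, take the least admissible $N\ge N_0$, put $p=N^{\lceil160/\delta\rceil}$, and output $N^2\Lambda_p$ in nonincreasing order. This takes polynomial time, and $n^{\delta}\ge N^{160}$. If the instance has a solution, then $\Lambda_p$ is a union of pairs $(1,-1)$ and of lists as in Example~\ref{four}, so it is in $\BMS$. Otherwise $d(\Lambda_p,\NIEP)\ge n^{-\delta}$ by Lemma~\ref{stable}.
\end{proof}

\begin{corollary}\label{corA}
Fix $\delta>0$.
\begin{enumerate}[(i)]
\item It is NP-hard to approximate the Guo index of a real list within a factor $1+n^{-\delta}$. In particular there is no fully polynomial approximation scheme unless {\rm P $=$ NP}.
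\item Membership in $\RNIEP$ is NP-hard for lists with $\lambda_1\ge(1+n^{-\delta})\max_{i\ge2}|\lambda_i|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the lists of Theorem~\ref{thmA} for $\delta/2$. The Guo index of $(\lambda_2,\ldots,\lambda_n)$ is $\lambda_1$ for a yes-instance, and at least $(1+n^{-\delta/2})\lambda_1$ for a no-instance. For (ii), multiply $\lambda_1$ by a rational number in $[1+n^{-\delta},1+n^{-\delta/2})$.
\end{proof}

\section{A logarithmic gap is easy for C-realizable lists}

By a \emph{tree} we mean a rooted binary tree in which each node has a nonnegative \emph{value} and each inner node has a real \emph{label}, subject to the following rule. If an inner node has value $v$, label $\lambda$, and children of values $p$ and $q$, then
$$
\lambda\le\min\{p,q\}\qquad\text{and}\qquad v\ge p+q-\lambda .
$$
Values do not decrease towards the root. The \emph{list} of the tree consists of the value of the root and all the labels. The next lemma is a form of the description of $\BMS$ in~\cite{ES}.

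\begin{lemma}\label{tree}
$\BMS$ is the set of lists of trees.
\end{lemma}

\begin{proof}
Let the children of the root have values $p\ge q$. The list of the tree is obtained from those of the two subtrees by move (i), move (iii) with $\epsilon=q-\lambda$, and move (ii), where moves with $\epsilon=0$ are skipped.

Conversely, lists of trees are closed under the three moves. For (i), join roots of values $p\ge q$ by a node of value $p$ and label $q$. For (ii), raise the value of the root. For (iii), change the label by $\pm\epsilon$ and raise by $\epsilon$ the values of its node and of all its ancestors. For the sign $+$, also raise the values of its two children by $\epsilon$.
\end{proof}

The rounding below is the standard one of Beck and Fiala~\cite{BF}, in the spirit of the bin packing algorithm of Karmarkar and Karp~\cite{KK}.

\begin{theorem}\label{thmB}
For some constant $C$ the $(\BMS,\BMS,C\log n)-$Problem can be solved in polynomial time. Hence so can the $(\BMS,\NIEP,C\log n)-$Problem.
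\end{theorem}

\begin{proof}
Scale so that $\lambda_1=1$, and round $\lambda_2,\ldots,\lambda_n$ down to multiples $\tilde\lambda_i$ of $1/n$. A \emph{type} is a quadruple $(\lambda,p,q,v)\in[-1,1]\times[0,5]^3$ of multiples of $1/n$ with $\lambda\le\min\{p,q\}$ and $v>p+q-\lambda$. Take a nonnegative variable for each of the $O(n^4)$ types, and let $x(\cdot)$ denote the sum of the variables whose types satisfy a condition. The algorithm answers `yes' if the following linear system is feasible:
$$
x(\lambda\ge y)=\#\{i\ge2:\tilde\lambda_i\ge y\},\qquad x(v\ge y)\le1+x(p\ge y)+x(q\ge y)\qquad\big(y\in\tfrac1n\mathbb{Z}\cap[-1,5]\big).
$$

Suppose that $\Lambda$ is the list of a tree. Round the labels down and the values up, and then add $4k/n$ to the value of each node whose subtree has $k$ inner nodes. Every inner node now has a type, and the numbers of nodes of each type solve the system.

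Conversely, suppose that the system is feasible. It suffices to show that $d(\Lambda,\BMS)=O(\log n)$. If a solution has $k\ge100$ nonintegral variables, sort them in four ways, by $\lambda$, $p$, $q$ and $v$. Cut each order into consecutive groups of $16$, the last group possibly shorter. There are at most $k/2$ groups. Keep each variable between its floor and its ceiling, keep all group sums fixed, and move to a vertex of the resulting polytope. At most $k/2$ variables remain nonintegral, and each sum $x(\cdot)$ in the system changes by at most $16$. After $O(\log n)$ repetitions and a final rounding we have nonnegative integers that satisfy the system up to errors $O(\log n)$.

Create that many nodes of each type, each with two slots of values $p$ and $q$. By the inequalities and Hall's theorem, all but $O(\log n)$ nodes can be placed in distinct slots of value at least their own. No cycle arises, because $v>\max\{p,q\}$. Raise the value of each placed node to that of its slot, and fill the empty slots with leaves. We obtain $O(\log n)$ trees, which we join by nodes of label $0$ and value $p+q$.

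The resulting tree has root value $O(\log n)$ and $n-1+O(\log n)$ inner nodes. We make this number exactly $n-1$, either by repeatedly turning an inner node with two leaf children into a leaf, or by joining further leaves of value $0$. The labels lie in $[-1,1]$, and their counting function differs from that of the $\tilde\lambda_i$ by $O(\log n)$. The distance between two real lists of equal length is the integral of the absolute difference of their counting functions. So Lemma~\ref{tree} gives $d(\Lambda,\BMS)=O(\log n)$.
\end{proof}

\section{NP-hardness of the SNIEP with a polynomial gap}

By Theorem~\ref{thmB}, a polynomial gap needs yes-instances outside $\BMS$, unless P $=$ NP. We build them from weakly coupled cycles of length seven. Each cycle encodes an edge of a graph. The largest eigenvalue forces the cycles to gather in families of a prescribed size, and the other eigenvalues force such a family to encode a solution of the Sign Problem. Repeating the list many times then produces the gap.

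\subsubsection*{Cycles of length seven}

We use the following known solution of the Prouhet--Tarry--Escott problem (see~\cite{BI}):
$$
\theta=(\theta_0,\ldots,\theta_6)=(51,33,24,-7,-13,-38,-50),\qquad \sum_j\theta_j^k=0\quad\text{for }k=1,3,5.
$$
Let $\mathcal{L}=\{x\in\mathbb{R}^7:\sum_j\theta_j^kx_j=0\text{ for }k=0,2,4\}$. The $\theta_j^2$ are distinct, so any four coordinates of a vector of $\mathcal{L}$ can be chosen freely and determine the other three.

\begin{lemma}\label{cycle}
\begin{enumerate}[(i)]
\item For $x\in\mathcal{L}$ near $0$ there is a symmetric nonnegative matrix of order seven with spectrum $\theta+x+O(\|x\|^2)$ whose unit Perron vector has entries $\Omega(1)$.
\item If $m_0=1$ and $m_1,\ldots,m_6$ are nonnegative integers with $\sum_jm_j\theta_j^k=0$ for $k=1,3,5$, then all $m_j=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The cycle with consecutive edge weights $a,b,c,d,c,b,a>0$ has characteristic polynomial
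$$
\big(t^4-dt^3-(2a^2+b^2+c^2)t^2+d(2a^2+b^2)t+2a^2c^2\big)\big(t^3+dt^2-(b^2+c^2)t-db^2\big).
$$
For $(2a^2,b^2,c^2,d)=(2145,304,510,21)$ the factors have roots $51,33,-13,-50$ and $24,-7,-38$. Near this point the weights are smooth functions of the coefficients of the quartic. So there is a nearby cycle with spectrum $\theta+x'$, where $x'=O(\|x\|)$ agrees with $x$ in four coordinates. Its power sums of orders $1,3,5$ vanish. Hence $x'$ is within $O(\|x\|^2)$ of $\mathcal{L}$, and therefore of $x$.

(ii) Summing the polynomial $t(t^2-24^2)(t^2-33^2)/40$ gives
$$
95914\,m_3+121693\,m_4+292733\,m_5+3393455\,m_6=3903795 .
$$
So $m_6\le1$ and $m_4\le32$. Modulo $217$ the equation reads $173m_4+9m_6\equiv182$. If $m_6=0$, then $m_4\equiv203$, which is impossible. So $m_6=m_4=1$. What remains is $442m_3+1349m_5=1791$, whence $m_3=m_5=1$. The equations for $k=1,3$ then give $m_1=m_2=1$.
\end{proof}

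\subsubsection*{The reduction}

Take an instance of the Sign Problem. Substitute $\xi_i=y_i-\bar y_i$, and add the equations $y_i+\bar y_i-y_{i+1}-\bar y_{i+1}=0$ for consecutive indices. Form the bipartite graph in which an unknown $e$ is joined to an equation $f$ if it occurs in it. The unknowns have degrees between $2$ and $5$, and $y_i$ and $\bar y_i$ have equal degrees. So the number of edges is even, say $2M$. Number the vertices on each side by distinct integers in $[1,M]$. By adding trivial equations in new unknowns we may assume that $M$ is large.

Each edge $u=(e,f)$ gets two integers. The number $c_2(u)$ is the coefficient of $e$ in $f$. If $u_1,\ldots,u_d$ are the edges at $e$, then $c_1(u_l)=(M+1)^{l-1}$ for $l<d$, and $c_1(u_d)=-\sum_{l<d}c_1(u_l)$. Call a multiset of edges \emph{balanced} if $c_1$ sums to zero over its edges at each unknown, and $c_2$ sums to zero over its edges at each equation. The set of all edges is balanced.

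\begin{lemma}\label{balanced}
If there is a balanced multiset of $M$ edges, then the instance has a solution. If the instance has a solution, then the edges split into two balanced sets of size $M$ such that each unknown is met by only one of them, and each equation is met by at least two edges of each.
\end{lemma}

\begin{proof}
Let $s_1,\ldots,s_d\le M$ be the multiplicities of the edges at an unknown. The equation $\sum_{l<d}(M+1)^{l-1}(s_l-s_d)=0$ forces them to be equal. The common values solve the system, so $y_i+\bar y_i$ is a constant $\tau$. The multiset has $\tau M$ elements. Hence $\tau=1$ and $\xi_i=\pm1$. Conversely, a solution $\xi$ gives values $y_i,\bar y_i\in\{0,1\}$, and $-\xi$ gives the complementary values. Take the edges at the unknowns of value $1$ in each case.
\end{proof}

Put
$$
\alpha=M^{-5},\qquad g=M^{k_1},\qquad h=g^{-k_2},\qquad \kappa=g^3h^2,
$$
where $k_1$ and $k_2$ are large absolute integer constants. Over any $M$ edges, the numbers $\alpha|c_1|$ sum to at most $1/2$, and so do the numbers $\alpha|c_2|$. For an edge $u=(e,f)$ let $x(u)\in\mathcal{L}$ be determined by
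$$
x_0(u)=x_3(u)=0,\qquad x_1(u)=ge+\alpha c_1(u),\qquad x_2(u)=gM^2f+\alpha c_2(u).
$$
For $j=4,5,6$ we have $x_j(u)=a_jx_1(u)+b_jx_2(u)$ with rational constants $a_j,b_j$. They are nonzero, since a nonzero vector of $\mathcal{L}$ has at most three zero coordinates. So $|x_j(u)-x_j(u')|=\Omega(g)$ for $u\ne u'$ and $j=4,5,6$.

Let $\Lambda_*$ consist of the following $14M$ numbers:
\begin{itemize}
\item $\rho=\theta_0+\kappa+hM(M-1)$ twice, and $\rho'=\theta_0+\kappa-hM$ with multiplicity $2M-2$;
\item for each unknown $e$ of degree $d$, the numbers $\theta_1+h(ge+\epsilon)$ with $\epsilon=1,-1,0$ and multiplicities $1,1,d-2$;
\item for each equation $f$ of degree $d$, the numbers $\theta_2+h(gM^2f+\epsilon)$ with $\epsilon=1,-1,0$ and multiplicities $2,2,d-4$;
\item for each edge $u$ and each $j=3,4,5,6$, the number $\theta_j+hx_j(u)$.
\end{itemize}
Let $\Lambda$ be the union of $h^{-500}$ copies of $\Lambda_*$, and let $n$ be its length. It can be computed in polynomial time. In $\Lambda_*$ the deviations from $\theta_j$ add up to $h\sum_ux_j(u)$ for $j\ge1$, and to $2M\kappa$ for $j=0$. Since $x(u)\in\mathcal{L}$, the list $\Lambda$ has positive sum, it lies in $\Pi_\mathbb{Q}$ once ordered, and
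\begin{equation}\label{odd}
\sum_{\lambda\in\Lambda}\lambda^k=O(\kappa n)\qquad\text{for }k=1,3,5 .
\end{equation}

\begin{lemma}\label{yes}
If the instance has a solution, then $\Lambda\in\SNIEP$.
\end{lemma}

\begin{proof}
We glue matrices along eigenvectors, in the manner of Fiedler~\cite{Fi}. Take one of the two balanced sets of Lemma~\ref{balanced}. For each of its edges $u$, take the matrix of Lemma~\ref{cycle}(i) for $hx(u)$, with orthonormal eigenvectors $z_{u0}>0,z_{u1},\ldots,z_{u6}$. The error in its spectrum is $O(g^2M^6h^2)=o(\kappa)$.

Define symmetric matrices $Q_0,\ldots,Q_6$ indexed by these $M$ edges. The matrix $Q_0$ has diagonal entries $\theta_0+\kappa$ and off-diagonal entries $hM$. For $j\ge1$ the diagonal entries of $Q_j$ are the numbers $\theta_j+hx_j(u)$, and $Q_3,\ldots,Q_6$ are diagonal. The matrix $Q_1$ has one block for each unknown $e$ that is met, with eigenvalues $\theta_1+h(ge+\epsilon)$ for $\epsilon=1,-1,0,\ldots,0$. Such a block exists by Horn's theorem~\cite{Ho}, which says that any vector majorized by a real list is the diagonal of a real symmetric matrix with that spectrum. Indeed, the numbers $\alpha c_1(u)$ at $e$ have sum zero and $\ell_1$ norm at most $1/2$. Define $Q_2$ in the same way from the equations. The off-diagonal entries of $Q_1$ and $Q_2$ have modulus at most $h$.

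The matrix with blocks $\sum_jQ_j(u,u')\,z_{uj}z_{u'j}^T$ is orthogonally similar to $Q_0\oplus\cdots\oplus Q_6$. Each diagonal block is a nonnegative matrix plus $\kappa z_{u0}z_{u0}^T+o(\kappa)$. Each other block is $hMz_{u0}z_{u'0}^T+O(h)$. So the matrix is nonnegative. The direct sum of the matrices for the two balanced sets has spectrum $\Lambda_*$.
\end{proof}

\subsubsection*{Matrices whose spectrum is near $\Lambda$}

For the converse, let $S$ be symmetric and nonnegative, with spectrum at distance at most $D=52n^{1/60}$ from $\Lambda$. Replacing its eigenvalues by the matching entries of $\Lambda$ gives a symmetric matrix $X$ that commutes with $S$. Let $E$ and $T$ be the spectral projections of $X$ for $\{\rho,\rho'\}$ and for $\{\rho\}$. Norms of vectors are Euclidean, and $|y|$, $y_+$, $y_-$ are taken entrywise. The \emph{mass} of a vector on a set is now the sum of the squares of its entries there. The coordinate vectors are $\mathbf e_i$.

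We call a quantity \emph{small} if it is $O(M^Cg^{-1/C})$, and \emph{tiny} if it is $O(g^Ch^{1/C})$, for an absolute constant $C$ that does not depend on $k_1$ or $k_2$. Only finitely many such estimates occur. So we can fix $k_2$ to make every tiny quantity $O(1/g)$, and $k_1$ to make every small quantity $O(M^{-10})$. A property is \emph{typical} if it holds for all but a small fraction of the $n$ indices.

The polynomial $q(t)=-t(t^2-20^2)(t^2-35^2)$ is positive at $\theta_1,\ldots,\theta_6$. So there is an absolute constant $\beta>0$ such that $q(X)_{ii}\ge\beta$ on the set
$$
\mathcal{B}=\{i:E_{ii}<\beta\}.
$$
The trace norm of $S^k-X^k$ is $O(D^5)$ for $k\le5$. Hence $\tr(S+S^3+S^5)=O(\kappa n)$ by~\eqref{odd}. Since $|q(S)_{ii}|=O((S+S^3+S^5)_{ii})$, we obtain $|\mathcal{B}|=O(\kappa n)$.

Let $R$ be the orthogonal projection onto the span of the eigenvectors of $X$ that vanish on $\mathcal{B}$. It commutes with $X$. As $X$ has at most $14M$ distinct eigenvalues, $I-R$ has rank at most $14M|\mathcal{B}|$. Let $\Delta$ be the entrywise absolute value of $S-X$. Its Frobenius norm is at most $D$, and $\|S\|\le2D$. So $\Delta(I+S)^{26}$ has squared Frobenius norm $O(D^{54})=O(n^{9/10})$. The rows of $S$ indexed by $\mathcal{B}$ have total mass $O(|\mathcal{B}|+D^2)=O(\kappa n)$. By Markov's inequality, a typical index $i$ satisfies
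\begin{equation}\label{typical}
\begin{gathered}
i\notin\mathcal{B},\qquad (S+S^3+S^5)_{ii}\le g^4h^2,\qquad \|(S\mathbf e_i)|_{\mathcal{B}}\|\le g^2h,\\
\|(I-R)\mathbf e_i\|\le\sqrt h,\qquad \|\Delta(I+S)^{26}\mathbf e_i\|\le h^{20}.
\end{gathered}
\end{equation}

Call a vector $y$ \emph{tame} if $\|\Delta(I+S)^{13}|y|\,\|\le h^{10}$. This holds if $|y|$ is bounded entrywise by a sum of $O(1)$ vectors $h^{-9}(I+S)^{13}\mathbf e_i$ with $i$ as in~\eqref{typical}. All tame vectors below are of this kind. Let $y$ be tame, and let $p$ be a polynomial of degree at most $13$ with coefficients $O(1/h)$. Since $S\ge0$ and $S^k-X^k=\sum_{a+b=k-1}X^a(S-X)S^b$,
\begin{equation}\label{tame}
\|p(S)y-p(X)y\|=O(h^9)\qquad\text{and}\qquad\|\Delta|p(S)y|\,\|=O(h^9).
\end{equation}
So tame vectors hardly see the few large eigenvalues that $S$ may have. This allows a Perron--Frobenius argument for $X$.

\begin{lemma}\label{perron}
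Let $P$ be $E$ or $T$.
\begin{enumerate}[(i)]
\item If $y$ is tame and $\|y\|\le1$, then $(I-P)|Py|$ is tiny.
\item If $y,y'\ge0$ are tame and of norm at most $1$, then $(Py)_-$ is tiny, $\ip{y'}{Py}\ge-\ti$, and $\ip{y}{Py}\ge\sum_jP_{jj}y_j^2-\ti$.
\item Let $\mathcal{T}$ contain all but a small fraction of the indices, and suppose that every $j\in\mathcal{T}$ satisfies~\eqref{typical} and $P_{jj}\ge M^{-2}$. For $i\in\mathcal{T}$ put
$$
w=P\mathbf e_i/\sqrt{P_{ii}},\qquad K=\{j\in\mathcal{T}:w_j^2\ge P_{jj}/2\}\ni i .
$$
For typical $i$ the unit vector $w$ has small mass outside $K$, and every $j\in K$ satisfies $w_j>0$ and $P\mathbf e_j=w_jw+\ti$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell$ be the polynomial of degree six that is $1$ at $\theta_0$ and $0$ at the other $\theta_j$. Take $p=\ell^2$ if $P=E$, and $p(t)=\ell(t)^2(t-\rho')/(\rho-\rho')$ if $P=T$. By~\eqref{tame}, the vector $x=p(S)y$ equals $Py+O(g^Ch)$. Hence $\ip{x}{(\rho I-X)x}$ is $O(g^Ch)$ if $P=E$, and $O(g^Ch^2)$ if $P=T$. Since $S\ge0$, we have $\ip{|x|}{S|x|}\ge\ip{x}{Sx}$, and~\eqref{tame} gives
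$$
\ip{|x|}{(\rho I-X)|x|}\le\ip{x}{(\rho I-X)x}+O(h^9).
$$
The matrix $\rho I-X$ is positive semidefinite. It is at least $1$ on $\ker E$ and at least $h$ on $\ker T$. So $\|(I-P)|x|\,\|^2=O(g^Ch)$ in both cases.

(ii) For $x=Py$, part (i) gives
$$
\|x\|^2=\ip{y}{x}\le\ip{y}{|x|}=\ip{x}{|x|}+\ti=\|x\|^2-2\|x_-\|^2+\ti .
$$
This proves the first two claims. Let $z$ be obtained by giving independent uniform signs to the entries of $y$. Then $\ip{y}{Py}-\ip{z}{Pz}=4\ip{z_+}{Pz_-}\ge-\ti$. Taking expectations proves the third claim.

(iii) The matrix $P'=P-ww^T$ is an orthogonal projection with $P'\mathbf e_i=0$. Let $z$ be obtained by giving independent uniform signs to the entries of $w$, and put $x=P'z$. Then $x_i=0$, and $x=Py$ for $y=z-\ip{w}{z}\mathbf e_i/\sqrt{P_{ii}}$. This $y$ has norm $O(M)$. It is within tiny distance of a tame vector, because $P\mathbf e_i=p(S)\mathbf e_i+\ti$. By (i),
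$$
\ip{w}{|x|}=(P|x|)_i/\sqrt{P_{ii}}=\ti .
$$
By (ii), $w_-$ is tiny, so $\ip{|w|}{|x|}$ is tiny too. The expectation of $|x_j|$ is at least $P'_{jj}|w_j|$. Therefore
$$
\sum_jw_j^2P'_{jj}=\ti,\qquad\text{where}\quad P'_{jj}=P_{jj}-w_j^2=\|P\mathbf e_j-w_jw\|^2 .
$$
This proves the claims about $j\in K$, and shows that $w$ has tiny mass on $\mathcal{T}\setminus K$. Finally $\sum_i\sum_{j\notin\mathcal{T}}P_{ij}^2\le n-|\mathcal{T}|$, so for typical $i$ the mass of $w$ outside $\mathcal{T}$ is small.
\end{proof}

\begin{lemma}\label{no}
If a matrix $S$ as above exists, then there is a balanced multiset of $M$ edges.
\end{lemma}

\begin{proof}
\emph{Step 1: blocks of order seven.} Apply Lemma~\ref{perron}(iii) to $E$ and the set of indices that satisfy~\eqref{typical}. Call the sets $K$ obtained from typical indices \emph{blocks}. On a block $w_j\ge\sqrt{\beta/2}$, so $|K|=O(1)$. Let $S_K$ be the principal submatrix of $S$ on $K$. We extend vectors on $K$ by zeros.

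The vector $(X-\theta_0I)w$ is tiny, so $(S-\theta_0I)(w|_K)$ is small. As $S\ge0$, the columns of $S$ indexed by $K$ are small outside $K$. So the eigenvectors of $S_K$ are approximate eigenvectors of $X$, and each eigenvalue of $S_K$ is within small distance of some $\theta_j$. At least one is near $\theta_0$, because of $w|_K$. At most one is, because $\sum_{j\in K}E_{jj}\le1+\ti$. Moreover
\begin{equation}\label{blocktrace}
0\le\tr S_K^k\le\sum_{j\in K}(S^k)_{jj}=O(g^4h^2)\qquad\text{for }k=1,3,5 .
\end{equation}
If $m_j$ eigenvalues are near $\theta_j$, the integers $\sum_jm_j\theta_j^k$ are thus small, and so zero. By Lemma~\ref{cycle}(ii), $|K|=7$ and there is one eigenvalue $\mu_j$ near each $\theta_j$.

The unit Perron vector $v=v_K$ of $S_K$ is $w+\sm$. So its entries on $K$ are $\Omega(1)$, and
\begin{equation}\label{Ecol}
E\mathbf e_j=v_jv+\sm\qquad\text{for }j\in K .
\end{equation}
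Thus any element of a block determines the block, and distinct blocks are disjoint. A typical index lies in a block.

\medskip\noindent\emph{Step 2: the coupling is weak.} Write $Sv=\mu_0v+y$, where $y\ge0$ is small and vanishes on $K$. Let $y'$ be the part of $y$ outside $\mathcal{B}$. By~\eqref{typical}, the number $a=\|y\|+h$ is at most $\|y'\|+O(g^2h)$. From $(X-\mu_0I)v=y+O(h^{10})$ we get $\|v-Ev\|=O(a)$ and
\begin{equation}\label{Ey}
Ey=hM^2\,Tv+(\rho'-\mu_0)Ev+O(h^{10}).
\end{equation}
Now $\ip{v}{Ey}=\ip{Ev-v}{y}=O(a^2)$. So $\rho'-\mu_0$ and $\|Ey\|$ are both $O(M^2h+a^2)$. Lemma~\ref{perron}(ii) for $y/a$ gives $\beta\|y'\|^2\le\|Ey\|^2+\ti\cdot a^2$. Since $\|y'\|$ is small, these bounds imply
$$
\|y'\|=O(M^2h).
$$

\medskip\noindent\emph{Step 3: each block encodes an edge.} Divide the distinct entries of $\Lambda$ into \emph{groups}: the pair $\{\rho,\rho'\}$, the at most three values attached to each vertex of the graph, and singletons. Each group has diameter at most $M^2h$, and distinct groups are $\Omega(gh)$ apart. The \emph{projection} of a group will mean the product of $R$ and the spectral projection of $X$ for that group.

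Let $z$ be a unit eigenvector of $S_K$ with eigenvalue $\mu$, and let $y_z$ be the part of $Sz$ outside $K\cup\mathcal{B}$. Entrywise $|y_z|=O(y')$. As $R$ annihilates the vectors supported on $\mathcal{B}$,
$$
(X-\mu I)Rz=Ry_z+O(h^{10})=O(M^2h),\qquad Rz=z+\ti .
$$
So $\mu$ is within $O(M^2h)$ of exactly one group, and the projection $F$ of that group satisfies $Fz=z+\sm$. Since $y_z\perp z$,
\begin{equation}\label{mean}
\ip{Fz}{(X-\mu I)Fz}=\ip{Fz-z}{y_z}+O(h^{10})=\sm\cdot h .
\end{equation}
In particular, if the group is a singleton, then $\mu$ is within $\sm\cdot h$ of it.

Write $\mu_j=\theta_j+hx_j$. We have shown that, for some unknown $e$, some equation $f$ and some edges $u_j=(e_j,f_j)$,
$$
\begin{gathered}
x_0=O(M^2),\qquad x_1=ge+O(M^2),\qquad x_2=gM^2f+O(M^2),\\
x_3=\sm,\qquad x_j=x_j(u_j)+\sm\quad(j=4,5,6).
\end{gathered}
$$
By~\eqref{blocktrace}, $x$ is within tiny distance of $\mathcal{L}$. So $a_j(e-e_j)+b_jM^2(f-f_j)$ is small for $j=4,5,6$. As $|e-e_j|\le M$, this forces $f_j=f$ and $e_j=e$. Thus $u=(e,f)$ is an edge, which we call the edge of $K$. The last four coordinates of $x-x(u)$ are small, and hence
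\begin{equation}\label{pinned}
x=x(u)+\sm .
\end{equation}
In particular $\mu_0=\theta_0+\sm\cdot h$. Now~\eqref{mean} for $z=v$, together with~\eqref{Ecol}, gives
\begin{equation}\label{Tcol}
\|Tv\|^2=1/M+\sm,\qquad T\mathbf e_j=v_jTv+\sm\quad\text{for }j\in K .
\end{equation}

\medskip\noindent\emph{Step 4: a family of $M$ blocks.} By~\eqref{Tcol} we can apply Lemma~\ref{perron}(iii) to $T$ and the union of all blocks. It gives a unit vector $w$ in the range of $T$, and a set of $O(M^2)$ indices $j$ with $w_j>0$ and $T\mathbf e_j=w_jw+\ti$, outside which $w$ has small mass. Let $\Gamma$ be the family of blocks that meet this set, and let $V$ be their union.

For $K\in\Gamma$, equation~\eqref{Tcol} gives $Tv_K=w/\sqrt M+\sm$. Then $w_j=\ip{T\mathbf e_j}{w}=(v_K)_j/\sqrt M+\sm$ for all $j\in K$. So each block of $\Gamma$ carries mass $1/M+\sm$ of $w$, and $|\Gamma|=M$.

Let $K\in\Gamma$, take $y$ and $y'$ as in Step 2, and let $\hat y$ be the part of $y'$ outside $V$. Both $Tv$ and $Ev$ are small outside $V$, so by~\eqref{Ey} the vector $Ey$ is $\sm\cdot h$ there. Since $0\le\hat y\le y$ and $\|y\|=O(g^2h)$, Lemma~\ref{perron}(ii) gives
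$$
\beta\|\hat y\|^2\le\ip{\hat y}{E\hat y}+\ti\cdot h^2\le\ip{\hat y}{Ey}+\ti\cdot h^2=\sm\cdot h^2 .
$$
Thus the columns of $S$ indexed by $V$ are $\sm\cdot h$ outside $V\cup\mathcal{B}$.

\medskip\noindent\emph{Step 5: the edges of the family are balanced.} Fix an unknown $e$ that is met by an edge of $\Gamma$. Let $F$ be the projection of its group, and put $\nu=\theta_1+hge$. For each block of $\Gamma$ whose edge contains $e$, take a unit eigenvector for $\mu_1$. Let these vectors be the columns of $U$, and put $Q=U^T(S-\nu I)U/h$.

By Step 3, $FU=U+\sm$, and $Fz$ is small for every other unit eigenvector $z$ of a block of $\Gamma$. By Steps 2 and 4, each column of $(S-\nu I)U/h-UQ$ is the sum of three vectors: a combination of those other eigenvectors with coefficients $O(M^2)$, a vector supported on $\mathcal{B}$, and a small vector. Applying $F$ we obtain
$$
\frac{X-\nu I}{h}\,FU=FUQ+\sm .
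$$
On the range of $F$ the eigenvalues of $(X-\nu I)/h$ lie in $\{1,0,-1\}$. So each eigenvalue of $Q$ is within small distance of an integer, and so is $\tr Q$. By~\eqref{pinned}, $\tr Q=\alpha\sum c_1(u)+\sm$, where the sum runs over the edges of $\Gamma$ at $e$, with multiplicity. The number $\alpha\sum c_1(u)$ is a multiple of $M^{-5}$ of modulus at most $1/2$. It must therefore be zero. The same argument with $\mu_2$ and $c_2$ applies to each equation $f$.
\end{proof}

\begin{theorem}\label{thmC}
The $(\SNIEP,\SNIEP,n^{1/60})-$Problem is NP-hard, even for lists with $\lambda_1=\lambda_2$.
\end{theorem}

\begin{proof}
Map an instance of the Sign Problem to $\Lambda$. If it has a solution, then $\Lambda\in\SNIEP$ by Lemma~\ref{yes}. Otherwise Lemmas~\ref{balanced} and~\ref{no} give $d(\Lambda,\SNIEP)\ge52n^{1/60}\ge n^{1/60}\rho(\Lambda)$.
\end{proof}

\begin{corollary}\label{corC}
\begin{enumerate}[(i)]
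\item It is NP-hard to compute a number between the symmetric Guo index and $n^{1/60}$ times that index.
\item Membership in $\SNIEP$ is NP-hard for lists with $\lambda_1\ge n^{1/60}\max_{i\ge2}|\lambda_i|$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lists of Theorem~\ref{thmC}, the symmetric Guo index of $(\lambda_2,\ldots,\lambda_n)$ is $\lambda_1$ for a yes-instance, and at least $(1+n^{1/60})\lambda_1$ for a no-instance. For (ii), multiply $\lambda_1$ by $\lceil n^{1/60}\rceil$. No-instances stay outside $\SNIEP$. Yes-instances stay inside, since we can add a multiple of $vv^T$ to a realizing matrix with Perron vector $v\ge0$.
\end{proof}

\subsubsection*{Discussion}

For C-realizable lists, Theorems~\ref{thmA} and~\ref{thmB} show that a gap $n^{c}$ is hard for every $c<0$ and easy for every $c>0$. For the SNIEP some positive exponents are hard, and we have not tried to optimize the value $1/60$. The proof of Theorem~\ref{thmC} relies on the variational characterization of eigenvalues and on orthogonal spectral projections, and neither is available for general nonnegative matrices. So the following question remains open.

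\begin{quote}\em
Is the $(\RNIEP,\RNIEP,f)-$Problem NP-hard for some constant $f>0$?
\end{quote}

\end{document}
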